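# A Short Proof of the He–Ploberger Theorem on Asymptotically Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Ploberger base their theory of optimal estimation of an infinite parameter sequence on one theorem: the posterior is close in total variation to a Gaussian measure centred at a shrunken sieve ML-estimator. We give a short, self-contained proof. The prior is Gaussian with standard deviations $O(j^{-8})$. The log-likelihood satisfies local moment bounds on three derivatives, the information matrix is well conditioned, and a consistent estimator exists. "Local" may refer to any Sobolev norm of order below 3, or to any weaker topology. As in the original proof, convergence is under the joint law of parameter and data, and the ML-estimator is the root of the likelihood equations near the true parameter. One application of Jensen's inequality reduces the theorem to a Taylor expansion at two random points. No normalizing constant is estimated and no intermediate posterior is constructed.

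## 1. Introduction

He and Ploberger (n.d.) study models whose parameter is a sequence $\theta=(\theta_1,\theta_2,\dots)$, such as the coefficients of an autoregression, a regression function or a log-density. Their Theorem 1 says that the posterior $\Pi_n$ is asymptotically equal to an explicit Gaussian measure $\Gamma_n$, and their optimality results rest on it. Their proof passes from $\Pi_n$ to $\Gamma_n$ through five auxiliary random measures. It omits the calculations behind the expansion of the ML-estimator and behind the final Gaussian tail bound.

Here the two measures are compared directly. Suppose that $d\Pi_n/d\Gamma_n=e^{r}/Z$, where $Z=\int e^r d\Gamma_n$. Jensen's inequality gives

$$
\|\Pi_n-\Gamma_n\|_{TV}=\int\bigl(1-Ze^{-r(x)}\bigr)^+\Pi_n(dx)\le\iint\bigl(1-e^{r(y)-r(x)}\bigr)^+\,\Gamma_n(dy)\,\Pi_n(dx).\tag{1}
$$

Under the joint law of parameter and data, the true parameter is itself a draw from $\Pi_n$. So we may take $x=\theta$. The integrand is bounded, and it therefore suffices to show that $r(\eta)-r(\theta)\to0$ in probability for a single Gaussian draw $\eta$. We exhibit a box around $\theta$ with two properties:

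- $r$ is almost constant on the box, by Taylor's formula.
- $\eta$ falls into the box, by completing a square.

The same box yields the existence and the rate of the ML-estimator.

The ingredients have a history. The Jensen step is taken from the finite-dimensional proofs of van der Vaart (2000, Theorem 10.1) and Kleijn and van der Vaart (2012). There it is applied after conditioning on a bounded set, and tests dispose of the complement. The right side of (1) is also the rejection rate of the independence Metropolis sampler; see Neklyudov et al. (2018, Theorem 1) for its relation to total variation. Arguing under the joint law goes back to Doob (1949), and the symmetry between the truth and a posterior draw is often named after Nishimori (2001). He and Ploberger use the joint law too, and we keep their sieve length and their third-order expansion. The simplification comes from applying (1) to the unrestricted measures, with the truth as one of the two points.

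I know of no other proof under these local assumptions. The closest results are the nonparametric Gaussian approximations of Shang and Cheng (2014) and of Spokoiny and Panov (2019). The latter assume a concave expected log-likelihood, a linear stochastic part and exponential moments. Kasprzak, Giordano and Broderick (2025) and Katsevich and Spokoiny (2025) obtain explicit error bounds from the log-Sobolev inequality and a separate tail estimate. Brunel (2026) treats log-concave posteriors. We need neither global concavity nor a functional inequality, but we give no finite-sample bound.

## 2. Main Theorems

Let $L_n(u)=\sum_{t\le n}\ell_t(u)$ be the log-density of the first $n$ observations under $P_u$, for $u\in\Theta\subset\mathbb R^{\mathbb N}$. Put $L_n=-\infty$ outside $\Theta$. The prior $\Pi$ is the Gaussian measure $G(0,C^{-1})$ conditioned on $\Theta$, where

$$
C^{-1}=\operatorname{diag}(c_j^2),\qquad 0<c_j=O(j^{-8}),\qquad G(0,C^{-1})(\Theta)>0.\tag{2}
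$$

We write $P$ for the joint law of $\theta\sim\Pi$ and the data. This is the measure with which He and Ploberger work in their appendix. The norm $\|\cdot\|$ is Euclidean, and all quantities below are taken to be measurable.

We assume that for $\Pi$-almost every $\theta$ there are constants $0<\lambda\le M<\infty$ and a neighbourhood $O\subset\Theta$ of $\theta$ such that the following hold for large $n$.

**(A1)** $L_n$ is three times differentiable on $O$, and $T_{ijl}=\sup_O|\partial_i\partial_j\partial_lL_n|$ satisfies $E_\theta T_{ijl}\le Mn$.

**(A2)** The variables $S_i=\partial_iL_n(\theta)$ and $H_{ij}=-\partial_i\partial_jL_n(\theta)$ satisfy $E_\theta S_i^2\le Mn$ and $\operatorname{Var}_\theta H_{ij}\le Mn$.

**(A3)** The information matrix $J=E_\theta H$ satisfies $\lambda n\|h\|^2\le h'Jh\le Mn\|h\|^2$.

There is one global assumption.

**(A4)** Each coordinate $\theta_j$ has a consistent estimator.

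These are the conditions of He and Ploberger. Their condition (2), summed over $t$, gives (A1), and (A2) is their bound on long-run variances. Their central limit requirements are not needed.

They leave the topology unspecified. We ask only that $O$ contain a ball

$$
\Bigl\{\theta+h:\ \sum_j j^{2s}h_j^2<\varepsilon\Bigr\}\quad\text{for some }s<3,\ \varepsilon>0.\tag{3}
$$

This covers the product topology and every $\ell^p$-norm. The bound $s<3$ is inherent in their proof, which needs the sieve estimator to lie in $O$. For $s\ge3$ that estimator is inconsistent even in the Gaussian sequence model. Shrinking $O$, we take it to be a ball (3) with $1\le s<3$. Differentiability need only mean that $L_n$ is three times differentiable in any finitely many coordinates, and that $L_n$ and its second partial derivatives are continuous in the norm of (3).

Let $k=\lfloor n^{1/7}\rfloor$ and $u^{[k]}=(u_1,\dots,u_k,0,\dots)$, and identify $\mathbb R^k$ with the space of such sequences. Put

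$$A(u)=\bigl(-\partial_i\partial_jL_n(u)\bigr)_{i,j\le k}.$$

For the estimator $\hat\theta_n$ below, $A_n$ is $A(\hat\theta_n)$ padded with zeros. We set $A_n=0$ if this matrix is undefined or not positive semidefinite. (The minus sign is missing from the first definition of $A_n$ in the original paper, but appears there later.)

**Theorem 1.** *Assume (2), (3) and (A1)–(A4). There is an estimator $\hat\theta_n\in\mathbb R^k$ which, with $P$-probability tending to one, is a strict local maximizer of $L_n$ on $\mathbb R^k$ and satisfies*

$$
\max_{j\le k}|\hat\theta_{n,j}-\theta_j|\le 3n^{-1/2}\log n.\tag{4}
$$

*With $m_n=(A_n+C)^{-1}A_n\hat\theta_n$ and $\Gamma_n=G\bigl(m_n,(A_n+C)^{-1}\bigr)$,*

$$
\|\Pi_n-\Gamma_n\|_{TV}\to0\quad\text{in }P\text{-probability}.\tag{5}
$$

The proof is in the appendix. Section 3 shows that $\hat\theta_n$ is the ML-estimator of the original proof, and that $A_n$ may be replaced by the full infinite matrix.

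For completeness we derive the two optimality results, by the methods of He and Ploberger. Both use only (5), which lets us replace $\Pi_n$ by $\Gamma_n$ in any bounded expected loss at a cost of $o(1)$.

**Theorem 2.** *Assume (5). Let $0<\sum b_j^2c_j^2<\infty$ and $\sigma_n^2=b'(A_n+C)^{-1}b$. Let $f$ be bounded, even, and nondecreasing on $[0,\infty)$. Then every estimator $\mu_n$ satisfies*

$$\limsup_n\Bigl[Ef\bigl((b'm_n-b'\theta)/\sigma_n\bigr)-Ef\bigl((\mu_n-b'\theta)/\sigma_n\bigr)\Bigr]\le0.$$

*Proof.* Under $\Gamma_n$ the first argument is standard normal and the second is a translate of it. Among intervals of a given length, the centred one has the largest normal probability. Apply this to the sublevel sets of $f$. ∎

The original prints a strict inequality, which fails for $\mu_n=b'm_n$.

Next let $f(x)=\int(1-e^{-tx})\,\nu(dt)$, with $\nu$ a finite nonzero measure on $(0,\infty)$. Up to additive constants, these are the nontrivial "squashing functions" of their Theorem 3.

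**Theorem 3.** *Assume (5), and let $V_n=B_n'(A_n+C)^{-1}B_n$ have trace $\tau_n=O_P(1)$. For an estimator $\tilde\theta_n$ put $d_n=B_n'(\tilde\theta_n-m_n)$ and*

$$R_n=Ef\bigl(\|B_n'(\tilde\theta_n-\theta)\|^2\bigr)-Ef\bigl(\|B_n'(m_n-\theta)\|^2\bigr).$$

*Then $\liminf R_n\ge0$, and $R_n\to0$ if and only if $\|d_n\|\to0$ in probability.*

*Proof.* For $\xi\sim G(0,V_n)$, diagonalizing $V_n$ gives

$$Ee^{-t\|\xi+d\|^2}=\det(I+2tV_n)^{-1/2}\exp\bigl(-t\,d'(I+2tV_n)^{-1}d\bigr).$$

The first factor lies between $e^{-t\tau_n}$ and $1$. Hence

$$E\!\int e^{-t\tau_n}\bigl(1-e^{-t\|d_n\|^2/(1+2t\tau_n)}\bigr)\nu(dt)-o(1)\le R_n\le Ef(\|d_n\|^2)+o(1).$$

Both claims follow, because $\tau_n$ is tight. ∎

## 3. The ML-Estimator

If $L_n$ is concave on $\mathbb R^k$, a strict local maximizer is the unique global one. In general the assumptions do not provide a global maximizer, even when $M$ and $\lambda$ do not depend on $\theta$.

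For example, let each observation consist of a $G(\phi(\theta_1),I_4)$ vector and independent $G(\theta_j,1)$ variables, $j\ge2$, where

$$\phi(u)=(\cos u,\ \sin u,\ \cos\sqrt2u,\ \sin\sqrt2u).$$

The derivatives of $\phi$ are bounded and the information is constant. Since $\phi$ is injective, maximizing over a slowly growing interval estimates $\theta_1$ consistently. But the curve $\phi$ is a dense null set in a torus, so the supremum of the likelihood is almost surely not attained.

Failures of this kind are classical (Le Cam (1990)). The ML-estimator must therefore be understood as a suitable root of the likelihood equations, as in Cramér (1946). He and Ploberger work with a root $\check\theta_n\in\mathbb R^k$ that obeys their expansion (23). With the sign of the Newton step corrected, and with $\nabla$ the gradient in the first $k$ coordinates, it reads

$$
\bigl\|\check\theta_n-\theta^{[k]}-A(\theta^{[k]})^{-1}\nabla L_n(\theta^{[k]})\bigr\|=o_P\bigl(\sqrt{k/n}\bigr).\tag{6}
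$$

Their proof uses the $k\times k$ Hessian, although their statement can also be read with the infinite one. The following proposition settles both points. It is not used in the proof of Theorem 1.

**Proposition 1.** *Under the assumptions of Theorem 1:*

1. *Every root satisfying (6) equals $\hat\theta_n$ with probability tending to one.*
2. *Statement (5) remains true when $A_n$ is replaced by $\tilde A_n=(-\partial_i\partial_jL_n(\hat\theta_n))_{i,j\ge1}$.*

## 4. Concluding Remarks

Inequality (1) replaces the whole chain of auxiliary posteriors. Besides it, the proof uses only Taylor's formula, Markov's inequality and the mean of a $\chi^2$ variable. Steps 2 and 3 of the appendix construct the estimator, and Steps 1, 4 and 5 prove the Gaussian approximation. Assumption (A4) serves only to select the right root from the data. If the likelihood equations have at most one root, both (A4) and Step 3 can be dropped.

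The argument depends on the joint law. It shows that $E_\theta\|\Pi_n-\Gamma_n\|_{TV}\to0$ in $\Pi$-probability. Like the original proof, it gives nothing at a prescribed value of $\theta$.

## 5. References

Brunel, V.-E. (2026): Bernstein–von Mises theorem for log-concave posteriors, arXiv:2602.10256.

Cramér, H. (1946): *Mathematical Methods of Statistics*, Princeton University Press.

Doob, J.L. (1949): Application of the theory of martingales, in *Le Calcul des Probabilités et ses Applications*, CNRS, 23–27.

He, J. and W. Ploberger (n.d.): Optimal Estimation when the Parameter Space is of Infinite Dimension, manuscript, Washington University in St. Louis.

Kasprzak, M.J., R. Giordano and T. Broderick (2025): How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences, Journal of Machine Learning Research 26.

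Katsevich, A. and V. Spokoiny (2025): A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems, arXiv:2509.07952.

Kleijn, B.J.K. and A.W. van der Vaart (2012): The Bernstein–von Mises theorem under misspecification, Electronic Journal of Statistics 6, 354–381.

Le Cam, L. (1990): Maximum likelihood: an introduction, International Statistical Review 58, 153–171.

Neklyudov, K., E. Egorov, P. Shvechikov and D. Vetrov (2018): Metropolis–Hastings view on variational inference and adversarial training, arXiv:1810.07151.

Nishimori, H. (2001): *Statistical Physics of Spin Glasses and Information Processing*, Oxford University Press.

Shang, Z. and G. Cheng (2014): Gaussian approximation of general nonparametric posterior distributions, arXiv:1411.3686.

Spokoiny, V. and M. Panov (2019): Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem, arXiv:1910.06028.

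van der Vaart, A.W. (2000): *Asymptotic Statistics*, Cambridge University Press.

## 6. Appendix: Proof of Theorem 1

*Proof.* We write $L$, $\hat\theta$, $m$ for $L_n$, $\hat\theta_n$, $m_n$, and "w.h.p." for "with probability tending to one". By dominated convergence, a w.h.p., $o_P$ or $O_P$ statement that holds under $P_\theta$ for almost every $\theta$ also holds under $P$.

By (2), $E\theta_j^2\le \mathrm{const}\cdot c_j^2$, and so

$$
E\sum_j j^{14}\theta_j^2<\infty.\tag{7}
$$

Put $\delta=n^{-5/14}\log^2n$ and define the box

$$
N=\{u:\ |u_j-\theta_j|\le w_j\text{ for all }j\},\qquad w_j=\begin{cases}\delta/j,&j\le k,\\ j^{-7},&j>k.\end{cases}
$$

Its half-widths satisfy

$$
\min_{j\le k}w_j\ge n^{-1/2}\log^2n,\qquad W:=\sum_jw_j=o(n^{-1/3}),\qquad W_1:=\sum_{j>k}w_j=O(n^{-6/7}).\tag{8}
$$

For large $n$ we have $N\subset O$, since $\sum j^{2s}w_j^2=O(\delta^2k^{2s-1}+k^{2s-13})\to0$. By (7), $j^7\theta_j\to0$ almost surely. So for large $n$, $u\in N$ implies $u^{[k]}\in N$.

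**Step 1. Taylor's formula.** Let $a$ be a nonrandom, nonnegative sequence with $|a|=\sum a_j<\infty$. It may depend on $n$. Taking expectations and using (A1) and (A2), we get

$$
\begin{aligned}
X_1(a)&:=\sum a_i|S_i|=O_P(\sqrt n\,|a|),\\
X_2(a)&:=\sum a_ia_j|H_{ij}-J_{ij}|=O_P(\sqrt n\,|a|^2),\\
X_3(a)&:=\sum a_ia_ja_lT_{ijl}=O_P(n|a|^3).
\end{aligned}
$$

Put $q(h)=S'h-h'Jh/2$. Whenever $\theta+h\in O$ and $|h_j|\le ta_j$ for all $j$,

$$
|S'h|\le tX_1(a),\qquad |L(\theta+h)-L(\theta)-q(h)|\le t^2X_2(a)+t^3X_3(a).\tag{9}
$$

For finitely supported $h$ this is Taylor's formula. The general case follows by truncating $h$ and using continuity.

Take $a=w$ and $t=1$. By (8), $X_2(w)+X_3(w)=o_P(1)$. For $\theta+h\in N$ we also have

$$|q(h)-q(h^{[k]})|\le X_1(w-w^{[k]})+MnWW_1=o_P(1).$$

Therefore

$$
\sup_{u\in N}\bigl|L(u)-L(\theta)-q(u^{[k]}-\theta^{[k]})\bigr|=o_P(1).\tag{10}
$$

Let $J_k$ be the upper left $k\times k$ block of $J$. By the mean value theorem,

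$$\sup_{u\in N}\|A(u)-J_k\|\le\sum_{i,j\le k}\Bigl(|H_{ij}-J_{ij}|+\sum_lT_{ijl}w_l\Bigr)=O_P(k^2\sqrt n+nk^2W)=o_P(n).$$

So by (A3), w.h.p.

$$
\tfrac12\lambda nI\le A(u)\le2MnI\quad\text{for all }u\in N.\tag{11}
$$

**Step 2. The maximum of the likelihood.** On $\mathbb R^k$ the function $q$ is maximal at $z=J_k^{-1}S^{[k]}$. Consider the $2k$ vectors $v=\pm\sqrt n\,J_k^{-1}e_j$, where $e_j$ are the unit vectors. They are nonrandom given $\theta$. Since $\|v\|\le1/(\lambda\sqrt n)$, we have $\theta+v\in N$ for large $n$. Moreover,

$$q(v)\ge\pm\sqrt n\,z_j-1/(2\lambda).$$

A likelihood ratio has expectation at most one. Hence, outside an event of probability at most $2k/n$, all these vectors satisfy $L(\theta+v)-L(\theta)\le\log n$. By (10), w.h.p.

$$\max_j|z_j|\le2n^{-1/2}\log n,$$

and in particular $\theta^{[k]}+z\in N$.

By (11), w.h.p. $L$ has a unique maximizer $\theta^{[k]}+g$ on the compact rectangle $N\cap\mathbb R^k$. Comparing it with $\theta^{[k]}+z$ in (10) gives

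$$\tfrac12\lambda n\|g-z\|^2\le q(z)-q(g)\le o_P(1).$$

So the maximizer satisfies (4) w.h.p. By (8) it is then an interior point of the rectangle, and $\nabla L$ vanishes there.

**Step 3. The maximizer can be found from the data.** Let $\theta^*$ be a draw from $\Pi_n$, independent of $\theta$ given the data. Exchanging $\theta$ and $\theta^*$ leaves the joint law unchanged. Put $h=\theta^*-\theta$ and $\rho=\|h\|$.

An estimator consistent for $\theta_j$ is also consistent for $\theta_j^*$, so (A4) gives $h_j=o_P(1)$ for each $j$. Together with (7), this gives $\sum j^{14}h_j^2=o_P(1)$. Thus $\rho=o_P(1)$, and w.h.p. $\theta^*\in O$ and

$$|h_j|\le\min(\rho,j^{-7})\le\rho^{5/6}j^{-7/6}\quad\text{for all }j.$$

Apply (9) with $a_j=j^{-7/6}$ and $t=\rho^{5/6}$. On the event $L(\theta^*)\ge L(\theta)$ it yields

$$\tfrac12\lambda n\rho^2\le O_P(\sqrt n)\,\rho^{5/6}+O_P(n)\,\rho^{5/2}.$$

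The last term is $o_P(n)\rho^2$, so $\rho=O_P(n^{-3/7})$ on this event. By symmetry the same bound holds on the event $L(\theta)\ge L(\theta^*)$. Since $\min(\rho,j^{-7})\le\rho^{6/7}/j$, we obtain

$$\sup_j j|h_j|=O_P(n^{-18/49})=o_P(\delta).$$

By Markov's inequality, w.h.p. $\Pi_n$ gives mass above $1/2$ to $\{u:|u_j-\theta_j|\le w_j/4,\ j\le k\}$. The posterior medians $\bar\theta_j$ then satisfy $|\bar\theta_j-\theta_j|\le w_j/4$ for $j\le k$. The rectangle

$$\{u\in\mathbb R^k:\ |u_j-\bar\theta_j|\le w_j/2,\ j\le k\}$$

depends only on the data. W.h.p. it lies in $N$ and contains the maximizer of Step 2. We define $\hat\theta$ as the maximizer of $L$ on this rectangle. (For a measurable version, take the limit of maximizers over successively finer grids, and $0$ if there is no limit.) This proves the first assertion of the theorem.

**Step 4. A Gaussian draw falls into the box.** Let $\eta$ be a draw from $\Gamma_n$, independent of $\theta$ given the data, and put $\Delta=\eta-\theta$. For $j>k$ we have $\eta_j\sim G(0,c_j^2)$. Thus $E\sum_{j>k}j^{14}\Delta_j^2\to0$, and w.h.p. $|\Delta_j|\le w_j$ for all $j>k$.

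On $\mathbb R^k$ put $\|u\|_*^2=u'(A_n+C)u$. Then $\|\eta^{[k]}-m\|_*^2$ is $\chi^2_k$, and hence $O_P(k)$. Completing the square gives

$$F(u):=(u-\hat\theta)'A_n(u-\hat\theta)+u'Cu=F(m)+\|u-m\|_*^2.$$

By (4), (11) and $E\theta_j^2\le\mathrm{const}\cdot c_j^2$, it follows that

$$\|\theta^{[k]}-m\|_*^2\le F(\theta^{[k]})=O_P(k\log^2n).$$

The triangle inequality, (11) and (2) now give

$$\sum_{j\le k}(n+j^{16})\Delta_j^2=O_P(k\log^2n).$$

Since $n+j^{16}\ge n^{7/8}j^2$, we get $\max_{j\le k}j^2\Delta_j^2=O_P(n^{-41/56}\log^2n)=o_P(\delta^2)$. Therefore $\eta\in N$ w.h.p.

**Step 5. Conclusion.** With respect to $G(0,C^{-1})$, the measures $\Pi_n$ and $\Gamma_n$ have densities proportional to $e^{L(u)}$ and $\exp(-(u-\hat\theta)'A_n(u-\hat\theta)/2)$. So (1) holds with

$$r(u)=L(u)+\tfrac12(u-\hat\theta)'A_n(u-\hat\theta).$$

By (10), $r(u)-r(u^{[k]})=L(u)-L(u^{[k]})=o_P(1)$ uniformly on $N$. Taylor's formula at the stationary point $\hat\theta$ gives, w.h.p. and for all $u\in N$,

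$$|r(u^{[k]})-L(\hat\theta)|\le X_3(2w)=o_P(1).$$

Since $\theta\in N$, and $\eta\in N$ w.h.p., we have $r(\eta)-r(\theta)=o_P(1)$. By (1) and bounded convergence,

$$E\|\Pi_n-\Gamma_n\|_{TV}\le E\bigl(1-e^{r(\eta)-r(\theta)}\bigr)^+\to0.\qquad∎$$

*Proof of Proposition 1.* **Part 1.** Uniformly in $u,v\in O\cap\mathbb R^k$,

$$
\|A(u)-A(v)\|\le\|u-v\|_\infty\sum_{i,j,l\le k}T_{ijl}=O_P(nk^3)\,\|u-v\|_\infty.\tag{12}
$$

Expand $\nabla L(\hat\theta)=0$ around $\theta^{[k]}$. By (4), (11) and (12), $\hat\theta$ satisfies (6), with error $O_P(k^3n^{-1/2}\log^2n)\sqrt{k/n}$. Hence $\|\check\theta_n-\hat\theta\|=o_P(\sqrt{k/n})=o_P(k^{-3})$.

Since $s<3$, w.h.p. the segment joining the two roots lies in $O$. By (11) and (12), $L$ is w.h.p. strictly concave along it. So the roots coincide.

**Part 2.** Let $D=\tilde A_n-A_n$ and $\psi(u)=(u-\hat\theta)'D(u-\hat\theta)/2$. We have $D_{ij}=0$ for $i,j\le k$, and w.h.p. $|D_{ij}|\le|H_{ij}|+\sum_lT_{ijl}w_l$ for all $i,j$. Therefore

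$$\epsilon_n:=\sum|D_{ij}|w_iw_j=O_P(nWW_1)=o_P(1).$$

Put $y_j=(u_j-\hat\theta_j)/w_j$. By Step 4, w.h.p. $\Gamma_n\{\sup_j|y_j|\le2\}\ge3/4$. On that event the $y_j$ are normal under $\Gamma_n$, with means in $[-2,2]$ and standard deviations below $3$.

Since $2|y_iy_j|\le y_i^2+y_j^2$, the function $|\psi|$ is at most $\epsilon_n$ times a convex combination of the $y_j^2$. Jensen's inequality gives

$$\int|e^{-\psi}-1|\,d\Gamma_n\le\sup_j\int e^{\epsilon_ny_j^2}d\Gamma_n-1=o_P(1).$$

So the probability measure proportional to $e^{-\psi}\Gamma_n$ exists w.h.p. and is within $o_P(1)$ of $\Gamma_n$ in total variation.

Its density with respect to $G(0,C^{-1})$ is proportional to $\exp(-(u-\hat\theta)'\tilde A_n(u-\hat\theta)/2)$. The matrix $K=C^{-1/2}\tilde A_nC^{-1/2}$ has absolutely summable entries, so it is of trace class, and integrability of the density forces $I+K>0$. Diagonalizing $K$ and completing squares identifies the measure as $G\bigl((\tilde A_n+C)^{-1}\tilde A_n\hat\theta,(\tilde A_n+C)^{-1}\bigr)$, where $(\tilde A_n+C)^{-1}=C^{-1/2}(I+K)^{-1}C^{-1/2}$. ∎
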